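\documentclass[11pt,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{paralist}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\card}[1]{\|#1\|}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\wand}{\mathrel{{-}\mkern-6mu{*}}}
\newcommand{\pto}{\hookrightarrow}
\newcommand{\SL}[1]{\mathsf{SL}^{#1}}
\newcommand{\BSR}[1]{\mathsf{BSR}(\SL{#1})}
\newcommand{\BSRinf}[1]{\mathsf{BSR}^{\mathit{inf}}(\SL{#1})}
\newcommand{\BSRfin}[1]{\mathsf{BSR}^{\mathit{fin}}(\SL{#1})}
\newcommand{\BSRzero}[1]{\mathsf{BSR}^{\mathit{fin}}_0(\SL{#1})}
\newcommand{\pspace}{\textsf{PSPACE}}
\newcommand{\isdef}{\stackrel{\scriptscriptstyle\mathsf{def}}{=}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{On the Decidable Fragments of Bernays-Sch\"onfinkel-Ramsey
Separation Logic: Short Proofs and a Correction}
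\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the results of Echenim, Iosif and Peltier on the
$\exists^*\forall^*$ fragment of Separation Logic with $k$ record
fields. We give short proofs that quantifier-free formulae reduce to
boolean combinations of test formulae, that finite and infinite
satisfiability are undecidable for $k\geq2$, and that infinite
satisfiability is \pspace-complete if no universal variable occurs in
a positive separating implication. Their remaining theorem, that
finite satisfiability is \pspace-complete in the absence of positive
separating implications, is false for $k\geq2$: we show that this
problem is undecidable. We prove that theorem as stated for $k=1$, and
for every $k$ under the additional condition that no universal
variable occurs in a separating implication nested in the antecedent
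of another. The upper bounds are obtained by shrinking models
directly, with no syntactic elimination of separating connectives and
no translation into first-order logic.
\end{abstract}

\section{Introduction}

Separation Logic \cite{IO01,Rey02} describes a heap, that is, a finite
partial map from locations to $k$-tuples of locations. Besides the
classical connectives, the logic $\SL{k}$ has a \emph{separating
conjunction} $*$, which splits the heap, and a \emph{separating
implication} or \emph{wand} $\wand$, which quantifies over its
extensions. Refuting an entailment between existential assertions
amounts to satisfying a formula with prefix $\exists^*\forall^*$. Such
formulae make up the Bernays-Sch\"onfinkel-Ramsey fragment $\BSR{k}$.

Echenim, Iosif and Peltier \cite{EIP} studied this fragment over
finite and over infinite universes of locations. Call an occurrence of
a wand \emph{neutral} if it lies in the antecedent of another wand,
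and otherwise \emph{positive} or \emph{negative} according to the
parity of the negations above it. They state three theorems.
\begin{compactenum}[(A)]
\item For $k\geq2$, finite and infinite satisfiability are undecidable
for $\BSR{k}$.
\item Infinite satisfiability is \pspace-complete for $\BSRinf{k}$,
where no positive wand contains a universal variable.
\item Finite satisfiability is \pspace-complete for $\BSRfin{k}$,
where there is no positive wand.
\end{compactenum}
Most of their paper is devoted to (B) and (C). The separating
connectives are eliminated in favour of \emph{test formulae}, by means
of a calculus of minterms. The polarities, the sizes and the space
needed to recognize the minterms are tracked through the elimination,
and the result is translated into first-order logic. For (C), there is
a further case analysis on so-called controlled structures.

We use instead the classical argument for universal sentences: keep a
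few locations and pass to the induced substructure. The obstacle is
that a cell pointing outside the retained set disappears, so that its
address becomes unallocated. Two short inductions show that suitable
polarity conditions make this harmless. One case of the second
induction needs a hypothesis that (C) does not provide, and (C) indeed
fails without it.

\paragraph{Our contributions} With $k\geq1$ fixed, we prove the
following.
\begin{compactenum}
\item Statements (A) and (B) hold at full strength (Theorems
\ref{thm:undec} and \ref{thm:main}). So does the expressive
completeness of test formulae for quantifier-free $\SL{k}$, on finite
and on infinite structures (Theorem \ref{thm:test}). The integer
parameters we need are linear in the size of the formula, where the
bound in \cite{EIP} is quadratic.
\item Statement (C) is \emph{false} for every $k\geq2$, because finite
satisfiability for $\BSRfin{k}$ is then undecidable (Theorem
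\ref{thm:undec}). Remark \ref{rem:gap} locates the faulty step of the
original proof.
\item Statement (C) holds for every $k$ if, in addition, no neutral
wand contains a universal variable (Theorem \ref{thm:main}), by the
same proof as (B). For $k=1$ it holds as stated (Theorem
\ref{thm:one}).
\end{compactenum}
No lemma of \cite{EIP} is used. We import only Savitch's theorem, the
\pspace-hardness of quantified boolean formulae \cite{AB09}, and the
undecidable first-order problem from which \cite{EIP} also reduces.

\paragraph{Related Work.}
The idea that a quantifier-free formula sees only the cells named by
its variables, and counts the others up to a threshold, is due to Yang
\cite{Yang01} and to Calcagno, Yang and O'Hearn \cite{CYO01}. Lozes
\cite{Lozes04} derived expressive completeness from an equivalence of
this kind, and Demri, Lozes and Mansutti \cite{DLM20} gave an
axiomatic proof for $k=1$. These works assume an infinite universe.
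Our Lemmas \ref{lem:profile}, \ref{lem:cutoff} and \ref{lem:eval}
adapt the threshold method so that it covers finite universes too. The
need to count free locations in that case was observed in \cite{EIP}.

Reynolds, Iosif and Serban \cite{RIS17} proposed a small model
construction for all of $\BSR{k}$, which redirects the pointers that
leave the retained set. Their claim was refuted by (A). We delete the
offending cells instead. The idea that polarity governs the dependence
on allocation comes from \cite[Lemma 6]{EIP}, a syntactic statement
about minterms. Its role is played here by Lemmas \ref{lem:release}
and \ref{lem:exchange}.

Our undecidability reduction is a variant of the one in \cite{EIP},
the new ingredient being Proposition \ref{prop:alloc}. The lower bound
follows \cite{CYO01}. Theorem \ref{thm:one} is due to Echenim, Iosif
and Peltier \cite{EIP1}, as is the idea of shortening lists to prove
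it. We include a proof because theirs depends on the minterms of
\cite{EIP}. A later article \cite{EIP20} extends \cite{EIP} to
uninterpreted predicates, which we do not treat. All our statements
about their definitions and proofs refer to the text of \cite{EIP}. We
know of no earlier correction of (C).

\section{Preliminaries}

Let $\nat_\infty=\nat\cup\{\infty\}$, with $\infty\pm i=\infty$ for
$i\in\nat$, and let $\card{S}\in\nat_\infty$ be the cardinality of a
countable set $S$. For $t\in\nat$ and $i,j\in\nat_\infty$, we write
$i=_t j$ when $\min(i,t)=\min(j,t)$. This relation is compatible with
addition. Moreover, for natural numbers,
\begin{equation}\label{eq:split}
\text{if } p+q=_{t_1+t_2} b', \text{ then } b'=p'+q'
\text{ for some } p'=_{t_1}p \text{ and } q'=_{t_2}q.
\end{equation}
This is clear if $b'=p+q$. Otherwise both numbers are at least
$t_1+t_2$, so by symmetry we may assume $q\geq t_2$, and we take
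$p'=\min(p,t_1)$ and $q'=b'-p'$.

\subsection{Separation Logic}

Fix $k\geq1$. The quantifier-free formulae of $\SL{k}$ are given by
\[\phi ::= \bot \mid \top \mid \emp \mid x\approx y \mid
x\mapsto(y_1,\ldots,y_k) \mid \neg\phi \mid \phi\wedge\phi \mid
\phi*\phi \mid \phi\wand\phi,\]
with $\vee$ and $\rightarrow$ as the usual abbreviations. The
\emph{weight} $w(\phi)\geq1$ is the number of occurrences of atoms in
$\phi$.

A \emph{structure} $(U,s,h)$ consists of a nonempty countable set $U$
of locations, a store $s$ mapping variables to locations, and a heap
$h$, which is a finite partial map from $U$ to $U^k$. The structure is
finite or infinite according as $U$ is. A location is \emph{allocated}
if it belongs to $\dom(h)$, and \emph{free} otherwise. Heaps are
\emph{disjoint} if their domains are, and their union is then written
with $\uplus$. Equality, boolean connectives and quantifiers have
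their usual meaning, and $(U,s,h)$ satisfies
\begin{compactitem}
\item $\emp$ iff $h$ is empty;
\item $x\mapsto(y_1,\ldots,y_k)$ iff $h$ is the single cell sending
$s(x)$ to $(s(y_1),\ldots,s(y_k))$;
\item $\phi_1*\phi_2$ iff $h=h_1\uplus h_2$ with
$(U,s,h_i)\models\phi_i$ for $i=1,2$;
\item $\phi_1\wand\phi_2$ iff $(U,s,h\uplus h_1)\models\phi_2$ for
every $h_1$ disjoint from $h$ with $(U,s,h_1)\models\phi_1$.
\end{compactitem}

A \emph{wand of} $\phi$ is an occurrence of a subformula
$\psi_1\wand\psi_2$, and $\psi_1$ is its \emph{antecedent}. As in
\cite{EIP}, a wand is \emph{neutral} if it lies in the antecedent of
another. Any other wand is \emph{positive} if it lies under an even
number of negations, and \emph{negative} otherwise.

\begin{definition}\label{def:test}
The \emph{test formulae} are the equalities $x\approx y$ and the
following, where $\mathbf{y}$ is a $k$-tuple of variables and
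$j\in\nat$:
\[\begin{array}{rcl@{\qquad}l}
x\pto\mathbf{y} & \isdef & x\mapsto\mathbf{y}*\top
  & (h(s(x))=s(\mathbf{y})),\\
\alloc(x) & \isdef & x\mapsto(x,\ldots,x)\wand\bot
  & (s(x)\text{ is allocated}),\\
|h|\geq j & \isdef & \top*\underbrace{\neg\emp*\cdots*\neg\emp}_{j}
  & (\text{at least $j$ locations are allocated}),\\
|h|\geq|U|-j & \isdef & (|h|\geq j+1)\wand\bot
  & (\text{at most $j$ locations are free}).
\end{array}\]
\end{definition}
The meanings on the right are immediate from the semantics.

\section{Profiles for $\SL{k}$}\label{sec:profiles}

In this section we fix a finite set $X$ of variables and their values
under $s$. All formulae are quantifier-free, with variables in $X$.
The locations in $V\isdef s(X)$ are \emph{named} and the others are
\emph{anonymous}. A profile records the named cells and the number of
anonymous ones. The symbol $\bullet$ stands for any tuple with an
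anonymous component.

\begin{definition}\label{def:profile}
For $u\in\nat_\infty$, a \emph{$u$-profile} is a pair $(g,a)$, where
$g$ is a partial map from $V$ to $V^k\cup\{\bullet\}$ and the
\emph{count} $a\in\nat$ is at most $u$. The value $\bullet$ is allowed
only if $u>0$. Two $u$-profiles $(g_1,a_1)$ and $(g_2,a_2)$ are
\emph{compatible} if $g_1,g_2$ have disjoint domains and
$a_1+a_2\leq u$. Their \emph{sum} is then $(g_1\uplus g_2,a_1+a_2)$.

The \emph{profile of} $(U,s,h)$ is the $u$-profile $(g,a)$ where
$u=\card{U\setminus V}$, $a=\card{\dom(h)\setminus V}$, and $g$ is the
restriction of $h$ to $V$, with the values outside $V^k$ replaced by
$\bullet$.
\end{definition}

Satisfaction $\sigma\models_u\phi$ is defined for $u$-profiles by the
same clauses as for heaps, reading ``compatible'' for ``disjoint'' and
``sum'' for ``union''. Only $(\emptyset,0)$ satisfies $\emp$, and only
$(\{s(x)\mapsto s(\mathbf{y})\},0)$ satisfies $x\mapsto\mathbf{y}$.

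\begin{lemma}\label{lem:profile}
If $(U,s,h)$ has the $u$-profile $\sigma$, then $(U,s,h)\models\phi$
iff $\sigma\models_u\phi$. Moreover, every $u$-profile is the profile
of some heap over $U$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Atoms and boolean connectives are clear,
and the cases of $*$ and $\wand$ follow from three facts.
\begin{compactenum}[(i)]
\item Disjoint heaps have compatible profiles, whose sum is the
profile of their union.
\item If $\sigma=(g_1,a_1)+(g_2,a_2)$, then $h$ splits into heaps with
these two profiles. Give the first heap the cells at $\dom(g_1)$ and
any $a_1$ anonymous cells.
\item If $(g_1,a_1)$ is compatible with $\sigma$, then it is the
profile of a heap disjoint from $h$. Take $g_1$, replace $\bullet$ by
a tuple of anonymous locations, and allocate $a_1$ free anonymous
locations with arbitrary contents.
\end{compactenum}
The last assertion is (iii) for the empty heap. \qed
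\end{proof}

\subsection{Counting up to a Threshold}

A formula cannot count far, either the $a$ anonymous locations that
are allocated or the $u-a$ that are free.

\begin{lemma}\label{lem:cutoff}
Let $w=w(\phi)$, let $(g,a)$ be a $u$-profile and let $(g,a')$ be a
$u'$-profile, where $u,u'$ are both finite or both infinite. If
$a=_{3w}a'$ and $u-a=_{3w}u'-a'$, then $(g,a)\models_u\phi$ iff
$(g,a')\models_{u'}\phi$.
\end{lemma}
\begin{proof}
We have $u=_{3w}u'$. If $u<3w$, then $u=u'$ and $a=a'$, so assume
$u,u'\geq3w$. For natural numbers $b\leq u$ and $b'\leq u'$, write
$b\sim_t b'$ when $b=_t b'$ and $u-b=_t u'-b'$. For $t=t_1+t_2\leq w$,
we claim that
\begin{equation}\label{eq:split2}
\text{if } p+q\sim_t b', \text{ then } b'=p'+q'
\text{ with } p\sim_{t_1}p' \text{ and } q\sim_{t_2}q'.
\end{equation}
Put $r=u-p-q$ and $r'=u'-b'$. If $r\geq t$, then $r'\geq t$ and the
numbers given by (\ref{eq:split}) will do. If $r<t$, then $r'=r$ and
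both $p+q$ and $b'$ exceed $2t$. Now (\ref{eq:split}) yields
$p'=_t p$ and $q'=_t q$, whence $u-p=q+r=_t q'+r'=u'-p'$, and likewise
$u-q=_t u'-q'$. This proves (\ref{eq:split2}).

We show by induction on the subformulae $\psi$ of $\phi$ that, for all
$g$, if $b\sim_{w(\psi)}b'$, then $(g,b)\models_u\psi$ iff
$(g,b')\models_{u'}\psi$. Atoms only test whether the count is zero,
and boolean connectives are clear. By symmetry, it remains to transfer
from $(g,b)$ to $(g,b')$ a witness for $\psi_1*\psi_2$, and a
counterexample to $\psi_1\wand\psi_2$. Let $t_i=w(\psi_i)$.

A witness $(g_1,p)+(g_2,q)$ is transferred by (\ref{eq:split2}). For a
counterexample $(g_1,q)$, we need $q'\leq u'-b'$ with $q\sim_{t_1}q'$
and $b+q\sim_{t_2}b'+q'$. If $u=u'=\infty$, take $q'=q$. Otherwise
write $u-b=q+r$. Since $u-b\sim_{t_1+t_2}u'-b'$, (\ref{eq:split2})
gives $u'-b'=q'+r'$ with $q\sim_{t_1}q'$ and $r\sim_{t_2}r'$. The last
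relation is equivalent to $u-r\sim_{t_2}u'-r'$, that is, to
$b+q\sim_{t_2}b'+q'$. \qed
\end{proof}

\subsection{Polarity and Deallocation}

The next two lemmas are the core of the decidability proof. The first
releases an anonymous cell from a large heap.

\begin{lemma}\label{lem:release}
Let $\sigma=(g,a+1)$ and $\sigma'=(g,a)$ be $u$-profiles with
$a\geq w(\phi)$.
\begin{compactenum}
\item If $\phi$ has no positive wand, then $\sigma\models_u\phi$
implies $\sigma'\models_u\phi$.
\item If $\phi$ has no negative wand, then $\sigma'\models_u\phi$
implies $\sigma\models_u\phi$.
\end{compactenum}
\end{lemma}
\begin{proof}
We prove both points by induction on $\phi$. Since $a\geq1$, the two
profiles agree on atoms. Negation exchanges the two points and
conjunction is clear.

Let $\phi=\phi_1*\phi_2$. In a decomposition of $\sigma$ that
witnesses $\phi$, the $i$-th summand has count greater than
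$w(\phi_i)$ for some $i$. Decreasing this count by one gives point 1.
In a decomposition of $\sigma'$, the $i$-th summand has count at least
$w(\phi_i)$ for some $i$. Increasing this count by one gives point 2.

Let $\phi=\phi_1\wand\phi_2$. This wand is positive, so only point 2
is at issue. If $\tau\models_u\phi_1$ and $\tau$ is compatible with
$\sigma$, then it is compatible with $\sigma'$. Hence
$\sigma'+\tau\models_u\phi_2$, and $\sigma+\tau\models_u\phi_2$ by
induction. \qed
\end{proof}

The second lemma trades a named cell with contents $\bullet$ for an
anonymous cell. A wand \emph{mentions} $\ell\in V$ if it contains a
variable whose value is $\ell$.

\begin{lemma}\label{lem:exchange}
Let $\sigma=(g[\ell\mapsto\bullet],a)$ and $\sigma'=(g,a+1)$ be
$u$-profiles, where $\ell\in V\setminus\dom(g)$. Assume that
$u=\infty$, or that no neutral wand of $\phi$ mentions $\ell$.
\begin{compactenum}
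\item If no positive wand of $\phi$ mentions $\ell$, then
$\sigma\models_u\phi$ implies $\sigma'\models_u\phi$.
\item If no negative wand of $\phi$ mentions $\ell$, then
$\sigma'\models_u\phi$ implies $\sigma\models_u\phi$.
\end{compactenum}
\end{lemma}
\begin{proof}
We use induction on $\phi$. Neither profile satisfies $\emp$ or a
points-to atom, so they agree on atoms. Boolean connectives are
treated as before.

Let $\phi=\phi_1*\phi_2$. In a decomposition of $\sigma$, one summand
contains $\ell\mapsto\bullet$. In a decomposition of $\sigma'$, one
summand has a nonzero count. In either case, apply the induction
hypothesis to that summand and leave the other unchanged.

Let $\phi=\phi_1\wand\phi_2$, and let $V_0$ be the set of values of
its variables. Suppose first that $\ell\notin V_0$. Take two heaps
over the same universe with profiles $\sigma$ and $\sigma'$. When only
$V_0$ is regarded as named, $\ell$ is anonymous and these heaps have
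the same profile, of count $a+1+\card{\dom(g)\setminus V_0}$. They
agree on $\phi$ by Lemma \ref{lem:profile}, hence so do $\sigma$ and
$\sigma'$.

If $\ell\in V_0$, only point 2 is at issue. Assume
$\sigma'\models_u\phi$, and let $\tau=(g_1,q)$ be compatible with
$\sigma$ and satisfy $\phi_1$. We show that
$\sigma+\tau\models_u\phi_2$.
\begin{compactitem}
\item If $a+q<u$, then $\tau$ is compatible with $\sigma'$. Hence
$\sigma'+\tau\models_u\phi_2$, and point 2 for $\phi_2$ concludes.
\item If $a+q=u$, then $u$ is finite, and $q\geq1$ because
$a+1\leq u$. The wands of $\phi_1$ are neutral in $\phi$, so none of
them mentions $\ell$. By point 2 for $\phi_1$, the profile
$\tau'=(g_1[\ell\mapsto\bullet],q-1)$ satisfies $\phi_1$. It is
compatible with $\sigma'$, so $\sigma+\tau=\sigma'+\tau'$ satisfies
$\phi_2$. \qed
\end{compactitem}
\end{proof}

\section{From Profiles to Test Formulae}

We now evaluate formulae on profiles and deduce expressive
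completeness. Only the evaluation lemma is needed in
\S\ref{sec:bsr}.

\begin{lemma}\label{lem:eval}
Given a quantifier-free $\phi$, the values of the variables in $X$,
some $u\in\nat_\infty$ and a $u$-profile $\sigma$, one can decide
$\sigma\models_u\phi$ in polynomial space.
\end{lemma}
\begin{proof}
Follow the definition of $\models_u$ recursively, trying the
decompositions or the compatible profiles one at a time. If $u$ is
finite, all counts are at most $u$. If $u=\infty$, it suffices at a
wand to try the profiles $(g_1,q)$ with $q\leq3w(\phi)$. Indeed, by
Lemma \ref{lem:cutoff}, replacing $q$ by $\min(q,3w(\phi))$ changes
the truth value of neither the antecedent nor the consequent. In both
cases the recursion has linear depth and each call stores polynomially
many bits. \qed
\end{proof}

\begin{theorem}\label{thm:test}
Let $\phi$ be quantifier-free, let $X$ be its set of variables and let
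$N=3w(\phi)+\card{X}$. On finite structures, $\phi$ is equivalent to a
disjunction of conjunctions of test formulae and negated test
formulae, with variables in $X$ and parameters $j\leq N$. The
disjuncts can be enumerated in polynomial space. The same holds, with
its own disjunction, on infinite structures.
\end{theorem}
\begin{proof}
Let the \emph{description} of a structure be the conjunction of all
such test formulae and negations that it satisfies. Consider two
structures with the same description. After renaming locations, they
have the same store on $X$ and the same map $g$. Their numbers of
allocated locations, $\card{\dom(g)}+a$, are related by $=_N$. So are
their numbers of free locations, $\card{V\setminus\dom(g)}+(u-a)$. As
$\card{V}\leq\card{X}$, Lemmas \ref{lem:profile} and \ref{lem:cutoff}
show that they agree on $\phi$, provided both are finite or both are
infinite.

Thus, on each of the two classes, $\phi$ is equivalent to the
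disjunction of the descriptions of its models in that class. A
description does not change when $a$, and $u-a$ if finite, are capped
at $N+1$. It therefore suffices to run through the equality patterns
on $X$ and the capped profiles, applying Lemma \ref{lem:eval} to each.
\qed
\end{proof}

\section{Bernays-Sch\"onfinkel-Ramsey $\SL{k}$}\label{sec:bsr}

Leading existential quantifiers do not affect satisfiability, so we
omit them. A formula of $\BSR{k}$ then has the form
$\varphi=\forall y_1\ldots\forall y_m\,.\,\phi$, where $\phi$ is
quantifier-free. We call $y_1,\ldots,y_m$ the \emph{universal}
variables and denote the free variables by $x_1,\ldots,x_n$.

\begin{definition}\label{def:fragments}
The formula $\varphi$ belongs to
\begin{compactenum}
\item $\BSRinf{k}$ if no positive wand of $\phi$ contains a universal
variable;
\item $\BSRfin{k}$ if $\phi$ has no positive wand;
\item $\BSRzero{k}$ if $\phi$ has no positive wand, and no neutral
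wand of $\phi$ contains a universal variable.
\end{compactenum}
\end{definition}
The first two fragments are those of \cite{EIP}. The third is our
repair of the second.

\subsection{Undecidability of $\BSR{k}$ and $\BSRfin{k}$}

The formula $\alloc(y)$ is a positive wand, and $\BSRfin{k}$ is meant
to exclude it. On a finite universe, however, allocation can be
expressed without a positive wand. Let
\begin{align*}
\beta(y) &\isdef \neg\alloc(y)\wedge|h|\geq|U|-1,\\
\alloc^-(y) &\isdef
  \big(\neg\emp\wedge\neg(\beta(y)\wand\bot)\big)*\top.
\end{align*}
The displayed wand of $\alloc^-(y)$ is negative. The other two lie in
its antecedent $\beta(y)$ and are neutral.

\begin{proposition}\label{prop:alloc}
The formulae $\alloc^-(y)$ and $\alloc(y)$ are equivalent on finite
structures.
\end{proposition}
\begin{proof}
A heap satisfies $\beta(y)$ iff its domain is $U\setminus\{s(y)\}$,
and such heaps exist because $U$ is finite. So a heap satisfies
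$\neg(\beta(y)\wand\bot)$ iff its domain is included in $\{s(y)\}$.
Thus $\alloc^-(y)$ says that some subheap has domain exactly
$\{s(y)\}$. \qed
\end{proof}

We reduce from the following problem, which is undecidable by a
theorem of Gurevich \cite{Gur76} (see \cite[\S4.1]{BGG97}): does a
given first-order sentence $\forall x\,.\,\psi$ have a finite model?
Here $\psi$ is a boolean combination of equations between terms built
from $x$, a constant $e$ and two unary function symbols $f_1,f_2$.

\begin{theorem}\label{thm:undec}
Let $k\geq2$. Both finite and infinite satisfiability are undecidable
for $\BSR{k}$. Finite satisfiability is undecidable even for
$\BSRfin{k}$.
\end{theorem}
\begin{proof}
Add unused unary symbols $f_3,\ldots,f_k$. Let $T$ consist of $x$, $e$
and all subterms of $\psi$. Introduce a variable $v_t$ for each term
$t$ in $T\cup\{f_i(t')\mid t'\in T,\ 1\leq i\leq k\}$, and obtain
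$\widehat\psi$ from $\psi$ by replacing each equation $t\approx t'$
with $v_t\approx v_{t'}$. Let $\varphi$ be the result of universally
quantifying all variables except $v_e$ in
\begin{align*}
&\alloc(v_e)\ \wedge\
\Big(z_0\pto(z_1,\ldots,z_k)\rightarrow
  \bigwedge_{i=1}^k\alloc(z_i)\Big)\\
&\quad\wedge\
\Big(\big(\bigwedge_{t\in T}
  v_t\pto(v_{f_1(t)},\ldots,v_{f_k(t)})\big)
  \rightarrow\widehat\psi\Big).
\end{align*}
The first two conjuncts say that $\dom(h)$ is a finite algebra, in
which $e$ is $s(v_e)$ and $f_i$ is the $i$-th field. The premise of
the third then holds iff $v_x$ lies in this algebra and each $v_t$ is
the value of $t$ at $v_x$. So $\varphi$ says that the heap is a finite
model of $\forall x\,.\,\psi$. Every finite algebra is such a heap,
over any countable universe containing it. Hence
$\forall x\,.\,\psi$ has a finite model iff $\varphi$ has a finite
model, iff $\varphi$ has an infinite model.

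The only wands in the displayed formula are the occurrences of
$\alloc$, all positive. Replacing them by $\alloc^-$ yields a formula
of $\BSRfin{k}$, which has the same finite models by Proposition
\ref{prop:alloc}. \qed
\end{proof}

\begin{remark}\label{rem:gap}
The last assertion contradicts \cite[Theorem 3]{EIP}. The proof given
there assumes that every positive $\alloc(y)$ produced by eliminating
a negative wand occurs in a disjunction
$\alloc(y)\vee(|h|<|U|-q\wedge|U|\geq r)$, whose second member is made
true by enlarging the universe. The formula $\lambda^{\mathit{fin}}$
of \cite[Lemma 4]{EIP} need not have this form. If the antecedent has
a lower bound $|h|\geq|U|-j$, the two occurrences of $|U|$ cancel. For
the antecedent $\beta(y)$, one gets the constraint
$\alloc(y)\vee|h|<1$, which enlarging the universe does not affect.
\end{remark}

\begin{remark}
For $k\geq2$, neither condition defining $\BSRzero{k}$ can be dropped.
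For the condition on neutral wands, this is Theorem \ref{thm:undec}.
For the other, on finite structures the single variable-free positive
wand $|h|\geq|U|-0$ can take the place of the first two conjuncts in
the reduction, as in \cite{EIP}.
\end{remark}

\subsection{Two Decidable Fragments}

Let $I=(U,s,h)$ be a model of
$\varphi=\forall y_1\ldots\forall y_m\,.\,\phi$, with $s$ defined on
$x_1,\ldots,x_n$. Put $w=w(\phi)$ and $c=3w+n+m+1$. Choose a
\emph{core} $D\subseteq U$ consisting of
\begin{compactitem}
\item the locations $s(x_1),\ldots,s(x_n)$;
\item $c$ allocated locations, or all of them if there are fewer;
\item $c$ free locations, or all of them if there are fewer or if $U$
is infinite.
\end{compactitem}
Note that $D$ is nonempty. For $D\subseteq A\subseteq U$, a location
$\ell\in A\cap\dom(h)$ is \emph{lost} if $h(\ell)\notin A^k$. The
\emph{induced structure} is $I_A=(A,s,h_A)$, where $h_A$ is the
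restriction of $h$ to the locations of $A$ that are not lost.

\begin{lemma}\label{lem:restrict}
Suppose that $D\subseteq A\subseteq U$ and that no location of $D$ is
lost. Then $I_A\models\varphi$ in each of the following cases:
\begin{compactenum}[(a)]
\item no location is lost;
\item $U$ is infinite and $\varphi\in\BSRinf{k}$;
\item $U$ is finite and $\varphi\in\BSRzero{k}$.
\end{compactenum}
\end{lemma}
\begin{proof}
Extend $s$ with arbitrary values in $A$ for $y_1,\ldots,y_m$, and let
$V\subseteq A$ be the set of values of all $n+m$ variables. The
$u$-profile $(g,a)$ of $(U,s,h)$ satisfies $\phi$. By Lemma
\ref{lem:profile}, we must show that the profile of $(A,s,h_A)$ does
too.

\smallskip\noindent\emph{Shrinking the universe.}
Let $u'=\card{A\setminus V}$ and
$a'=\card{(A\cap\dom(h))\setminus V}$. Among any $c$ locations, more
than $3w$ are anonymous. Since $A$ contains all the allocated
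locations or at least $c$ of them, we have $a=_{3w}a'$. In the same
way $u-a=_{3w}u'-a'$. In particular $u'=0$ only if $u=0$, so $(g,a')$
is a $u'$-profile. Also, $A$ is infinite iff $U$ is. Lemma
\ref{lem:cutoff} gives $(g,a')\models_{u'}\phi$.

\smallskip\noindent\emph{Removing the lost cells.}
The profile of $(A,s,h_A)$ is obtained from $(g,a')$ in one step per
lost location $\ell$. If $\ell$ is anonymous, the count decreases by
one. If $\ell$ is named, then $g(\ell)=\bullet$, since $V\subseteq A$,
and $\ell$ is removed from $\dom(g)$. In case (a) there is no step. In
cases (b) and (c), we check that each step preserves $\phi$.

A lost location is allocated and lies outside $D$. So if there is one,
$D$ contains $c$ allocated locations. None of these is lost, hence the
count exceeds $3w$ before every step. Such a count can be decreased by
one while preserving $\phi$, by Lemma \ref{lem:cutoff} in case (b) and
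by Lemma \ref{lem:release} in case (c). This handles an anonymous
$\ell$.

For a named $\ell$, first decrease the count by one in this way. Then
apply point 1 of Lemma \ref{lem:exchange}, which removes $\ell$ and
restores the count. Its hypotheses hold by Definition
\ref{def:fragments}, because $\ell\notin D$ and so only universal
variables have the value $\ell$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For each fixed $k\geq1$, infinite satisfiability for $\BSRinf{k}$ and
finite satisfiability for $\BSRzero{k}$ are \pspace-complete.
\end{theorem}
\begin{proof}
Given a model $I$ of the required kind, let $A$ consist of a core $D$
and all components of the tuples $h(\ell)$ for
$\ell\in D\cap\dom(h)$. No location of $D$ is lost, so $I_A$ is a
model by Lemma \ref{lem:restrict}. In the finite case, it has at most
$(k+1)(n+2c)$ locations. In the infinite case, it is infinite and its
heap has at most $(k+1)(n+c)$ cells.

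The algorithm guesses such a model, runs through the values of
$y_1,\ldots,y_m$, and evaluates $\phi$ on each resulting profile by
Lemma \ref{lem:eval}. In the infinite case the universe is taken to be
$\nat$, and only the store and the heap are guessed. The locations
that occur in neither are interchangeable, so it is enough to try $m$
of them, besides the locations that do occur. All this takes
polynomial space, and Savitch's theorem removes the nondeterminism.

For hardness, take a closed quantified boolean formula $Q$, written
with $\neg,\wedge,\exists$, in which each of $p_1,\ldots,p_n$ is bound
once. Let $\gamma_i$ be $x_i\mapsto(x_i,\ldots,x_i)$. Define a
translation that commutes with $\neg$ and $\wedge$ by
\[p_i^\circ=\gamma_i*\top,\qquad
(\exists p_i\,.\,\psi)^\circ=(\emp\vee\gamma_i)*\psi^\circ.\]
The subheaps of a model of $\gamma_1*\cdots*\gamma_n$ represent truth
assignments, $p_i$ being true iff the cell at $x_i$ is present. This
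cell is still present when the quantifier on $p_i$ is reached, and the
translation chooses whether to keep it. Hence
$(\gamma_1*\cdots*\gamma_n)\wedge Q^\circ$ has a finite model iff it
has an infinite model, iff $Q$ is true. This formula has no wand, so
it lies in all the fragments of Definition \ref{def:fragments}. \qed
\end{proof}

Every quantifier-free $\phi$ is equisatisfiable, over each universe,
with $\neg(\phi\wand\bot)$, which lies in both fragments. So the
repaired fragment still yields the consequence drawn in \cite{EIP},
that finite and infinite satisfiability of quantifier-free $\SL{k}$
are \pspace-complete.

\subsection{The Case of One Record Field}

It remains to settle statement (C) for $k=1$. Here no cell need be
lost, and polarity plays no role.

\begin{theorem}\label{thm:one}
Finite satisfiability is \pspace-complete for $\BSR{1}$ and for
$\BSRfin{1}$.
\end{theorem}
\begin{proof}
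By the proof of Theorem \ref{thm:main}, it suffices to turn a finite
model $I$ into one of polynomial size. Choose a core $D$. By Lemma
\ref{lem:restrict}(a), we may assume that every location is reachable
from $D$ in the graph of $h$.

The in-degrees in this graph add up to $\card{U}$ minus the number of
free locations, and only locations of $D$ can have in-degree zero.
Hence at most $\card{D}$ locations are free or have in-degree at least
two. Add them to $D$, obtaining a set $E$. Every location outside $E$
has one predecessor and one successor, and is reachable from $E$. So
$U\setminus E$ consists of at most $\card{E}$ disjoint paths, each
entered from $E$ and leading to $E$. Shorten to $m+1$ locations every
such path that has more. The resulting structure $I'$ has at most
$2(m+2)(n+2c)$ locations.

Suppose that some path was shortened, since otherwise $I'=I$. Then $D$
contains $c$ allocated locations. Choose values in $I'$ for
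$y_1,\ldots,y_m$. Each shortened path contains an anonymous location.
Stretch that location into a path of anonymous locations, so as to
restore the original length. This gives a copy of $I$ with values for
the universal variables, and it therefore satisfies $\phi$. Stretching
changes neither the map $g$ of the profile nor the number of free
anonymous locations, and the count exceeds $3w$ before and after. By
Lemmas \ref{lem:profile} and \ref{lem:cutoff}, $\phi$ holds in $I'$
for the chosen values. \qed
\end{proof}

\section{Conclusions}

The \pspace\ bounds for $\BSRinf{k}$ on infinite universes and for
$\BSRzero{k}$ on finite ones have a common cause: these formulae are
preserved in the substructure induced by a core and its immediate
successors. Neutral wands need a restriction only in the finite case,
where the heap added by a wand may take up all the free anonymous
locations. Without that restriction a negative wand can express
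allocation, and finite satisfiability becomes undecidable as soon as
there are two record fields.

\end{document}
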